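# Machine Induction with Mind Changes of Bounded Size: An Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain and Sharma showed that learners with $n$ mind changes and tightly restricted hypothesis size can identify classes that no machine identifies with $n-1$ mind changes, even with finitely many anomalies. This paper determines exactly what is needed to overcome that separation.

Suppose the first conjecture of a non-revolutionary learner confines it to at most $w$ programs. We find the number of mind changes with which machines, given an oracle $A$ and allowed finitely many anomalies, can match all such learners. It is $\min(n,w-1)$ if $A$ is not of PA degree, $\min(n,\lfloor\log_2 w\rfloor)$ if $A$ is of PA degree but does not compute the halting problem, and $0$ otherwise. The lower bounds hold even for learners that are also severely parsimonious and that, in a suitable Kolmogorov numbering, converge to *exactly* minimal programs.

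When $w$ is unrestricted, the best success probability that can be guaranteed with $m<n$ mind changes is $(m+1)/(n+1)$, relative to every oracle that does not compute the halting problem. For severe parsimony alone, the separation extends to every constructive ordinal and withstands every oracle.

# 1 Introduction

This paper measures the worth of a mind change to a learner whose hypotheses must all have nearly the same size. The setting is that of Gold [13]. A *learning machine* $\mathbf M$ reads ever longer initial segments of a computable function $f$ and conjectures programs. It $\mathbf{Ex}$-*identifies* $f$ if its conjectures converge to a program for $f$. A subscript on $\mathbf{Ex}$ bounds the number of mind changes, and the superscript $*$ lets the final program err at finitely many arguments [5].

The size of a program is its index. We write $\mathrm{MinProg}(f)$ for the least program for $f$, and $\mathrm{ProgSet}(\mathbf M,f)$ for the set of conjectures of $\mathbf M$ on $f$.

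Freivalds [8] and Chen [6] studied restrictions on the size of the final conjecture. Case, Jain and Sharma, seeking a model of induction without paradigm shifts, restricted all the conjectures.

**Definition 1** [4]

- (a) $\mathbf M$ is *severely parsimonious* on a class $\mathcal C$ if, for some recursive $h$, every conjecture of $\mathbf M$ on any $f\in\mathcal C$ is at most $h(\mathrm{MinProg}(f))$.
- (b) $\mathbf M$ is *non-revolutionary* if, for some recursive $h$, every conjecture of $\mathbf M$ on any computable $f$ is at most $h(\min(\mathrm{ProgSet}(\mathbf M,f)))$.

The prefixes $\mathbf{Sp}$ and $\mathbf{Nr}$ impose these constraints, and $\mathbf{SpNr}$ imposes both on one machine. The principal result of [4] is that dropping either constraint does not make up for the loss of one mind change.

**Theorem 2** [4, Theorems 26 and 35] *For $n\ge1$, neither $\mathbf{SpEx}_n$ nor $\mathbf{NrEx}_n$ is contained in $\mathbf{Ex}^*_{n-1}$.*

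The proof defeats each opposing machine with a group of $2n+1$ programs that simulate it. This method does not apply to opponents with oracles, and it does not show how many programs are needed. The two matters turn out to be linked through the following parameter.

**Definition 3** $\mathbf M$ *has pools* if from each $p$ one can compute an explicit finite set $D_p$ such that $\mathrm{ProgSet}(\mathbf M,f)\subseteq D_p$ whenever $p$ is the first conjecture of $\mathbf M$ on $f$. It has *width* $w$ if it has pools of at most $w$ elements each. The prefix $\mathbf{Nr}_w$ requires a non-revolutionary machine of width $w$.

Every non-revolutionary machine has pools, namely $D_p=\{0,\dots,\max_{q\le p}h(q)\}$. If $h(q)=q+d$, the machine has width $2d+1$.

Let $K$ be the halting problem, and let $[A]$ indicate that the learner may consult the oracle $A$. Recall that $A$ is of *PA degree* if it computes a complete consistent extension of Peano arithmetic. Our main result is the following.

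**Theorem 4** *Let $n\ge0$ and $w\ge1$, and let $A$ be any oracle. The least $m$ such that $\mathbf{Nr}_w\mathbf{Ex}_n\subseteq\mathbf{Ex}^*_m[A]$ is*

$$
\begin{cases}
\min(n,\,w-1), & \text{if $A$ is not of PA degree;}\\
\min(n,\,\lfloor\log_2 w\rfloor), & \text{if $A$ is of PA degree and $K\not\le_T A$;}\\
0, & \text{if $K\le_T A$.}
\end{cases}
$$

*The same holds with $\mathbf{SpNr}_w\mathbf{Ex}_n$ in place of $\mathbf{Nr}_w\mathbf{Ex}_n$.*

Theorem 2 follows by taking $A=\emptyset$. Theorem 4 says in addition that width $n+1$ is necessary and sufficient for the separation, and that this width already defeats every oracle not of PA degree. Width $2^n$ is necessary and sufficient to defeat every oracle that does not compute $K$. So an oracle that can always save a non-revolutionary learner *one* mind change can save it *all* of them.

Our witnesses also meet a much stronger size constraint than Definition 1 asks for. In a suitable Kolmogorov numbering, their conjectures increase within an interval of $w$ indices and stop at the minimal program. In every Kolmogorov numbering, all conjectures can be kept within an additive constant of the minimal program *length*.

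We strengthen Theorem 2 in two further directions. Theorem 17 and Corollary 18 give the exact thresholds for probabilistic opponents and for teams, relative to every oracle. Theorem 19 carries the severely parsimonious separation through all constructive ordinals, against arbitrary noncomputable opponents.

Several earlier results bear on ours. Without size constraints, Gasarch and Pleszkoch [12] showed that no oracle compensates for a mind change. The idea of measuring a noninclusion by the oracles that overcome it is due to Kummer and Stephan [17] and Kummer [16], who met both $K$ and the PA degrees as thresholds in parallel and team learning.

Closest to Theorem 4 is a result of Brattka [3, Proposition 18]. An oracle $A$ can compute a program for $f$, from $f$ and an upper bound on $\mathrm{MinProg}(f)$, if and only if $K\le_T A$. This gives the third line of Theorem 4, and it concerns learners with no mind changes. The upper bound $w-1$ comes from the classical amalgamation technique [5, 11]. What is new in Theorem 4, to our knowledge, is the logarithmic upper bound and the two matching lower bounds for arbitrary numbers of mind changes. The later hierarchies for minimal identification in Kolmogorov numberings [9] and for limiting recursive fudge factors [1] constrain only the final program.

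Section 2 fixes notation. Section 3 proves the upper bounds of Theorem 4, and Section 4 the lower bounds. Section 5 treats probabilistic learners and teams, and Section 6 treats ordinal bounds.

# 2 Notation and Preliminaries

We follow [20] for recursion theory. $N$ is the set of natural numbers and $\mathcal R$ is the class of total computable functions. We fix an acceptable programming system $\varphi$ with step counting functions $\Phi$, and recursive bijections $\langle\cdot,\dots,\cdot\rangle:N^n\to N$. $\mathrm{MinProg}_\psi$ refers to a system $\psi$ in place of $\varphi$.

For $x\in K=\{x\mid\varphi_x(x){\downarrow}\}$, put
$$T(x)=\Phi_x(x),\qquad \mathrm{val}(x)=\min(1,\varphi_x(x)).$$

For a partial function $\eta$, the segment $\eta[y]=(\eta(0),\dots,\eta(y-1))$ is *defined* if all its entries are. SEG is the set of finite sequences of natural numbers.

## 2.1 Identification with Oracles

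An *$A$-machine* is a total $A$-recursive map from SEG to $N\cup\{?\}$ that never outputs ? after it has made a conjecture. Its conjectures are ordinary programs, without access to $A$. A *machine* is a $\emptyset$-machine. A *mind change* is the replacement of one conjecture by a different one.

**Definition 5** [5, 13] Let $m\in N$ and $a\in N\cup\{*\}$.

- (a) $\mathbf M$ $\mathbf{Ex}^a_m$-*identifies* $f\in\mathcal R$ if, on $f$, it makes at most $m$ mind changes and converges to a program that computes $f$ at all but at most $a$ arguments. Here "at most $*$" means "finitely many".
- (b) $\mathbf{Ex}^a_m[A]$ consists of the classes $\mathcal C\subseteq\mathcal R$ such that one $A$-machine $\mathbf{Ex}^a_m$-identifies every member of $\mathcal C$.

We omit $a$ when it is $0$, $A$ when it is empty, and $m$ when mind changes are unrestricted.

When $\mathbf M$ is understood, $\mathrm{con}(\sigma)$ counts its conjectures along $\sigma$: one for the first conjecture, and one for each mind change. Put $\mathrm{con}(f)=\sup_t\mathrm{con}(f[t])$. Thus $\mathbf M$ makes at most $m$ mind changes on $f$ exactly when $\mathrm{con}(f)\le m+1$.

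**Lemma 6** *Suppose $f[s]=g[s]$, and $f(y)\ne g(y)$ for all $y\ge s$. If $\mathbf M$ $\mathbf{Ex}^*$-identifies both functions, then $\max(\mathrm{con}(f),\mathrm{con}(g))>\mathrm{con}(f[s])$.*

PROOF. Otherwise $\mathbf M(f[s])$ is the final output on both functions. But no program computes a finite variant of both. ∎

## 2.2 Oracles of PA Degree

We use the standard characterization [14, 15]: $A$ is of PA degree if and only if it computes some $d:N\to\{0,1\}$ with $d(x)\ne\varphi_x(x)$ for all $x\in K$. Equivalently, every $\{0,1\}$-valued partial recursive function has a total $\{0,1\}$-valued $A$-recursive extension.

The set $K$ is of PA degree and $\emptyset$ is not. Some oracles of PA degree do not compute $K$ [15], so all three cases of Theorem 4 occur. We need the following familiar consequence of the characterization.

**Lemma 7** *Let $A$ be of PA degree. Given an explicit finite set $X$ and an index of an r.e. set $Y$ with $X\not\subseteq Y$, one can $A$-recursively find an element of $X-Y$.*

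PROOF. If $X$ is a singleton, output its element. Otherwise divide $X$ into two nonempty parts. Consider the partial recursive function that waits until one part has been enumerated into $Y$ and then names the other. Any total $\{0,1\}$-valued extension names a part not contained in $Y$. Repeat with that part. ∎

## 2.3 Exactly Minimal Programs

An acceptable system $\kappa$ is a *Kolmogorov numbering* if every effective numbering of partial recursive functions has a recursive translation $\tau$ into $\kappa$ with $\tau(p)+1=O(p+1)$. Such systems exist [21], and we fix one. Our witnesses for Theorem 4 have the following property.

**Definition 8** A class $\mathcal C$ is *$(n,w)$-exact* if there are a Kolmogorov numbering $\psi$, a recursive partition of $N$ into intervals of at most $w$ elements, and a machine $\mathbf M$ such that:

- (a) for each $f\in\mathcal R$, $\mathrm{ProgSet}(\mathbf M,f)$ lies in one of the intervals;
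- (b) for each $f\in\mathcal C$, the conjectures of $\mathbf M$ on $f$ are minimal $\psi$-programs, never decrease, change at most $n$ times, and converge to $\mathrm{MinProg}_\psi(f)$.

**Lemma 9** *Let $\mathcal C$ be $(n,w)$-exact.*

- (a) *$\mathcal C\in\mathbf{SpNr}_w\mathbf{Ex}_n$.*
- (b) *If $\varphi$ is a Kolmogorov numbering, then some machine $\mathbf{Ex}_n$-identifies $\mathcal C$ in such a way that $|\log_2(q+1)-\log_2(\mathrm{MinProg}(f)+1)|$ is bounded over all $f\in\mathcal C$ and all conjectures $q$ on $f$.*

PROOF. (a) Rogers' isomorphism theorem [19] gives a recursive permutation $\pi$ with $\varphi_{\pi(p)}=\psi_p$. Replace each conjecture $p$ of $\mathbf M$ by $\pi(p)$.

Let $D_q$ be the image under $\pi$ of the interval containing $\pi^{-1}(q)$. If $q$ is any conjecture of the new machine on $f$, then $D_q$ contains all its conjectures on $f$. Hence the machine has width $w$, and it is non-revolutionary with $h(q)=\max(D_q)$.

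For $f\in\mathcal C$, each old conjecture is at most $\mathrm{MinProg}_\psi(f)\le\pi^{-1}(\mathrm{MinProg}(f))$. So $h'(q)=\max\{\pi(p)\mid p\le\pi^{-1}(q)\}$ witnesses severe parsimony.

(b) Take translations in both directions that increase $p+1$ by a factor of at most $c$, and let $\tau$ be the one from $\psi$ to $\varphi$. Replace each conjecture $p$ by $\tau(p)$.

Let $p$ be a conjecture of $\mathbf M$ on $f\in\mathcal C$. Since $p$ is minimal, $\tau(p)+1$ and $p+1$ are within a factor $c$ of each other. So are $\mathrm{MinProg}(f)+1$ and $\mathrm{MinProg}_\psi(f)+1$. Finally, $p+1\le\mathrm{MinProg}_\psi(f)+1\le w(p+1)$. The required bound is therefore $\log_2(c^2w)$. ∎

To obtain minimal programs, we place a given system sparsely inside a new one and count. This technique is due to Freivalds [8] and is also used in [4]. Given $w,c\ge1$, put
$$b(e)=we+\lfloor e/c\rfloor,\qquad I_z=\{e\mid 2^z\le e<2^{z+1}\}.$$

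*Block $e$* is the interval $\{b(e),\dots,b(e)+w-1\}$. The numbers outside all blocks are those of the form $wc(j+1)+j$. We set $\psi_{wc(j+1)+j}=\kappa_j$ and call this program the *copy* of $\kappa_j$. Any effective definition of the programs in the blocks now makes $\psi$ a Kolmogorov numbering.

The copy of $\kappa_j$ precedes block $e$ exactly when $j<\lfloor e/c\rfloor$. Consequently,

$$\text{fewer than }2^{z+1}/c\text{ copies precede the last block with index in }I_z. \tag{1}$$

# 3 Saving Mind Changes

Suppose $\mathbf M$ has pools and $\mathbf{Ex}$-identifies $f$. By waiting for its first conjecture, another learner obtains a finite set $D$ containing a program for $f$. Every learner in this section begins in this way.

The first two upper bounds are known, as noted in the introduction. We include their short proofs.

**Proposition 10** *Suppose $\mathbf M$ has pools and $\mathbf{Ex}$-identifies $\mathcal C$.*

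- (a) *If $\mathbf M$ has width $w$, then $\mathcal C\in\mathbf{Ex}_{w-1}$.*
- (b) *$\mathcal C\in\mathbf{Ex}_0[K]$.*

PROOF. Let $\mathrm{amal}(S)$ be a program that runs all programs in $S$ on its input and returns the first value found. It computes $f$ if $S$ contains a program for $f$ and no member of $S$ converges to a value different from that of $f$.

(a) Conjecture $\mathrm{amal}(S)$, where $S$ consists of the members of $D$ not yet seen to converge to a wrong value. This set shrinks at most $\mathrm{card}(D)-1$ times.

(b) Use $K$ to find all pairs in $D$ that converge to different values at some argument, and find one such argument for each pair. Read $f$ at these arguments and delete a wrong member of each pair. The remaining set $S$ contains a program for $f$, and no two of its members conflict. Conjecture $\mathrm{amal}(S)$. ∎

The next theorem shows that an oracle of PA degree gives an exponential saving. We would like to halve the pool at each mind change, as Barzdin and Freivalds [2] do for total functions. However, programs in the pool may be partial, and conjectures cannot consult the oracle.

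We therefore use the oracle only once, to select a finite tree that anticipates all conflicts within the pool. This tree is then written into the conjectures. Its heavy and light branches are used in the manner of [22].

**Theorem 11** *Suppose a machine of width $w$ $\mathbf{Ex}$-identifies $\mathcal C$, and $A$ is of PA degree. Then $\mathcal C\in\mathbf{Ex}^*_{\lfloor\log_2w\rfloor}[A]$.*

PROOF. Let $D$ be the pool obtained on input $f$. For $i,j,k\in D$, not necessarily distinct, write $ij|k$ if there is a $y$ for which $\varphi_i[y],\varphi_j[y],\varphi_k[y]$ are all defined and
$$\varphi_i[y]=\varphi_j[y]\ne\varphi_k[y].$$
This relation is r.e. Say that $i$ and $k$ *clash* if $ii|k$.

A *hierarchy* on $D$ is a binary tree whose nodes are nonempty subsets of $D$. Its root is $D$, its leaves are singletons, and each internal node is the disjoint union of its two children. A hierarchy *fits* if, whenever $ij|k$, some node contains $i$ and $j$ but not $k$.

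We first show that a fitting hierarchy exists. Choose a witness $y$ for each of the finitely many true statements $ij|k$, and let $Y$ bound these witnesses. For each $i\in D$, choose a sequence $\sigma_i$ of length $Y$ that agrees with $\varphi_i$ wherever $\varphi_i$ is defined below $Y$. Any two of the sets
$$\{i\in D\mid\sigma_i\text{ extends }\tau\},\qquad\tau\in\mathrm{SEG},$$
are nested or disjoint. Hence some hierarchy has all the nonempty ones among its nodes. It fits: if $ij|k$ has the chosen witness $y$, take $\tau=\varphi_i[y]$.

There are finitely many hierarchies on $D$, and failure to fit is r.e., uniformly in $D$. By Lemma 7, the learner can use $A$ to find a fitting hierarchy $H$. Name the children of each internal node $V$ as $V^+$ and $V^-$, with $\mathrm{card}(V^-)\le\mathrm{card}(V)/2$.

Call $V$ *split* if a member of $V^+$ clashes with a member of $V^-$. Call $V$ *passed* if there are $i\in V^+$, $j\in V^-$ and $y$ such that $\varphi_i[y]$ and $\varphi_j[y]$ are defined and
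$$\varphi_j[y]=f[y]\ne\varphi_i[y].$$
The split nodes can be enumerated from $H$ alone. The passed nodes can be enumerated from $H$ and the data.

*Claim.* Let $k\in D$ be a program for $f$. Then $V$ is passed if and only if $V$ is split and $k\in V^-$.

Suppose $i,j,y$ witness that $V$ is passed. Then $i$ and $j$ clash, so $V$ is split. Also $jk|i$, so some node contains $j$ and $k$ but not $i$. A node containing $j$ either lies inside $V^-$ or contains $V$, and in the latter case it contains $i$. Thus $k\in V^-$.

Conversely, suppose $k\in V^-$, and let $i\in V^+$ and $j\in V^-$ clash with witness $y$. If $\varphi_i[y]=f[y]$, then $ik|j$. This contradicts fitting, since every node containing both $i$ and $k$ contains $V$, and hence $j$. So $\varphi_i[y]\ne f[y]=\varphi_k[y]$, and $i,k,y$ witness that $V$ is passed. This proves the claim.

For a node $U$, put
$$S(U)=U-\bigcup\{V^-\mid V\subseteq U\text{ and }V\text{ is split}\}.$$
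No two members of $S(U)$ clash. Otherwise the least node $V$ containing both would be a split node inside $U$, and one of the two would belong to $V^-$.

Define $S_x(U)$ in the same way, using only the nodes found to be split within $x$ steps. From $H$ and $U$ we can compute the following program $P(U)$, which uses no oracle.

> **begin** {Definition of $\varphi_{P(U)}(x)$}
>
> 1. Compute $S_x(U)$.
> 2. Search for an $i\in S_x(U)$ such that $\varphi_i[x+1]$ is defined.
> 3. Output $\varphi_i(x)$ for the first $i$ found.
>
> **end** {Definition of $\varphi_{P(U)}(x)$}

The learner conjectures $P(U)$, where $U$ has least cardinality among $D$ and the sets $V^-$ for which $V$ has so far been seen to be passed.

Let $f\in\mathcal C$, and let $k\in D$ be a program for $f$. By the claim, all candidates for $U$ contain $k$, so they form a chain. A mind change replaces $U$ by some $V^-\subsetneq U$. Then $V\subseteq U$, so the cardinality is at least halved. Hence there are at most $\lfloor\log_2w\rfloor$ mind changes.

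Let $U$ be the final node. If $k\notin S(U)$, then $k\in V^-$ for some split $V\subseteq U$. By the claim $V$ is passed, so $U$ would not be final. Thus $k\in S(U)$.

For all sufficiently large $x$ we have $S_x(U)=S(U)$. For such $x$, Step 2 succeeds because $k$ is available. The program $i$ found there does not clash with $k$, so $\varphi_i(x)=f(x)$. Therefore $P(U)$ computes a finite variant of $f$. ∎

# 4 Mind Changes That Cannot Be Saved

A computable function cannot simulate an opponent with an oracle. Our functions will instead branch when certain unrelated computations halt. We show that, for some choice of those computations, the branchings occur late enough and in the right places.

## 4.1 A Timing Lemma

Fix $n\ge1$, and regard each $z\in N$ as a tuple $\langle x_1,\dots,x_n\rangle$. The opponent may know the whole tuple from the start, so its behavior at each step can depend on every coordinate. The next lemma deals with this dependence. Its treatment of one coordinate at a time is related to Jockusch's proof [14] that bounded diagonally nonrecursive functions compute $\{0,1\}$-valued ones.

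**Lemma 12** *Let $F_1,\dots,F_n$ be partial $A$-recursive functions. Call $z$ $k$-late if, for $1\le j\le k$,*
$$F_j(z){\downarrow},\qquad x_j\in K,\qquad T(x_j)>F_j(z).$$

- (a) *Suppose $K\not\le_TA$, and each $F_k$ is defined on all $(k-1)$-late $z$. Then some $z$ is $n$-late.*
- (b) *For each $k$, let $B_k$ be a $\{0,1\}$-valued partial $A$-recursive function with the same domain as $F_k$. Call $z$ $k$-true if it is $k$-late and $\mathrm{val}(x_j)=B_j(z)$ for $1\le j\le k$. Suppose $A$ is not of PA degree, and each $F_k$ is defined on all $(k-1)$-true $z$. Then some $z$ is $n$-true.*

PROOF. Read "good" as "late" in Part (a) and as "true" in Part (b). Being $k$-good is an $A$-r.e. property. We prove by induction on $k$ that every choice of $x_{k+1},\dots,x_n$ can be completed to a $k$-good tuple. For $k=0$ there is nothing to prove.

Let $k\ge1$ and fix $x_{k+1},\dots,x_n$. By the induction hypothesis, for every $x$ an $A$-recursive search finds a $(k-1)$-good tuple $z_x$ with these last coordinates and with $k$-th coordinate $x$. So $F(x)=F_k(z_x)$ is a total $A$-recursive function. Suppose that no $z_x$ is $k$-good.

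In Part (a), it follows that $T(x)\le F(x)$ for all $x\in K$. Then $K\le_TA$, a contradiction.

In Part (b), define the total $A$-recursive function
$$
d(x)=\begin{cases}1-\mathrm{val}(x),&\text{if }\Phi_x(x)\le F(x);\\ B_k(z_x),&\text{otherwise.}\end{cases}
$$
For $x\in K$ we have $d(x)\ne\mathrm{val}(x)$. In the second case of the definition, this holds because $z_x$ is not $k$-true. As $d$ is $\{0,1\}$-valued, $d(x)\ne\varphi_x(x)$ for all $x\in K$. So $A$ is of PA degree, a contradiction. ∎

## 4.2 Classes Built from Trees

Fix $n\ge1$ and $w\ge1$, and use the blocks of Section 2.3 with $c=2^{n+1}$. Put
$$s_0(z)=0,\qquad s_k(z)=s_{k-1}(z)+T(x_k)+1.$$
Thus $s_k(z)$ is defined exactly when $x_1,\dots,x_k\in K$.

A *shape* assigns to each $u<w$ a level $\ell(u)\le n$, with $\ell(u)=0$ exactly when $u=0$. For $u>0$, it also provides a parent $\mathrm{par}(z,u)<u$ of strictly lower level. The function par must be partial recursive, and defined whenever $s_{\ell(u)}(z)$ is defined.

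Given a shape, we set $\psi_{b(e)+u}=g_{e,u}$. The functions $g_{0,u}$ are nowhere defined. For $e\in I_z$ the definition is as follows.

> **begin** {Definition of $g_{e,u}(y)$}
>
> 1. If $u=0$, output $b(e)$.
> 2. Otherwise, compute $s=s_{\ell(u)}(z)$.
> 3. If $y<s$, output $g_{e,\mathrm{par}(z,u)}(y)$. If $y\ge s$, output $b(e)+u$.
>
> **end** {Definition of $g_{e,u}(y)$}

Call $e$ *spoiled* if $\kappa_j(0)=b(e)$ for some $j<\lfloor e/c\rfloor$. This property is r.e., and we fix an enumeration of the spoiled numbers. The *class of the shape* is
$$\mathcal C=\{g_{e,u}\mid e\text{ is not spoiled and }g_{e,u}\text{ is total}\}.$$
It does not depend on any opponent or oracle.

**Lemma 13** *For every shape, the following hold.*

- (A) *Let $e\in I_z$. If $s_{\ell(u)}(z)$ is undefined, then $g_{e,u}$ is nowhere defined. Otherwise $g_{e,u}$ is total and nondecreasing, starts with $b(e)$, and equals $b(e)+u$ from $s_{\ell(u)}(z)$ on. It then takes at most $\ell(u)+1$ values, each of the form $b(e)+u'$ with $g_{e,u'}$ total.*
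- (B) *Fewer than $2^{z-n}$ members of $I_z$ are spoiled.*
- (C) *$\mathcal C$ is $(n,w)$-exact.*

PROOF. (A) follows by induction on $u$. (B) follows from (1), because each copy spoils at most one $e$.

For (C), let $f=g_{e,u}\in\mathcal C$. No copy preceding block $e$ computes $f$, since $e$ is unspoiled. Every total program inside a block is eventually equal to its own index, so no other such program computes $f$. Hence $\mathrm{MinProg}_\psi(f)=b(e)+u$.

Partition $N$ into the blocks and the singletons formed by the copies. On a nonempty segment of $f$, let $\mathbf M$ conjecture the most recent value that lies in the same interval as $f(0)$. This gives Definition 8(a). On $f\in\mathcal C$, the conjectures are just the values of $f$. By (A) and the previous paragraph, they satisfy Definition 8(b). ∎

## 4.3 Oracles That Do Not Compute the Halting Problem

For $r\ge2$, let $\mathcal W_{n,r}$ be the class of the shape
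$$w=r^n,\qquad \ell(u)=\min\{k\mid u<r^k\},\qquad \mathrm{par}(z,u)=u\bmod r^{\ell(u)-1}.$$
Intuitively, each halting computation splits every existing branch into $r$ branches. The construction and (A) give the following property.

- (D) Suppose $1\le k\le n$, $s_k(z)$ is defined, $e\in I_z$, and $u<r^{k-1}$. Then the $r$ functions $g_{e,u+dr^{k-1}}$, for $d<r$, are total, extend $g_{e,u}[s_k(z)]$, and differ pairwise at every $y\ge s_k(z)$.

**Theorem 14** *$\mathcal W_{n,2}$ is $(n,2^n)$-exact. If $K\not\le_TA$, then $\mathcal W_{n,2}\notin\mathbf{Ex}^*_{n-1}[A]$.*

PROOF. Exactness is (C). Suppose an $A$-machine $\mathbf{Ex}^*$-identifies $\mathcal W_{n,2}$.

To compute $F_k(z)$, first compute $s_{k-1}(z)$. Then search for a $t$ such that every $e\in I_z$ either is found spoiled within $t$ steps or satisfies
$$\mathrm{con}(g_{e,u}[t])\ge k\quad\text{for some }u<2^{k-1}.$$
Let $F_k(z)$ be the first such $t$.

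*Claim.* Let $0\le k\le n$. If $z$ is $k$-late and $e\in I_z$ is unspoiled, then $\mathrm{con}(g_{e,u})\ge k+1$ for some $u<2^k$.

For $k=0$, the machine must make a conjecture on $g_{e,0}$. For $k\ge1$, we have $s_k(z)>F_k(z)$, so $\mathrm{con}(g_{e,u}[s_k(z)])\ge k$ for some $u<2^{k-1}$. The two functions given by (D) belong to $\mathcal W_{n,2}$, and Lemma 6 applied to them proves the claim.

As $I_z$ is finite, the claim for $k-1$ shows that $F_k$ is defined on every $(k-1)$-late $z$. Lemma 12(a) gives an $n$-late $z$, and (B) gives an unspoiled $e\in I_z$. By the claim for $k=n$, the machine makes at least $n$ mind changes on a member of $\mathcal W_{n,2}$. ∎

## 4.4 Oracles Not of PA Degree

With only $n+1$ programs, we can create just one new branch at each step. The value of the halting computation will choose where to attach it. Put $q_0(z)=0$ and, for $1\le k\le n$,
$$
q_k(z)=\begin{cases}q_{k-1}(z),&\text{if }\mathrm{val}(x_k)=0;\\ k-1,&\text{if }\mathrm{val}(x_k)=1.\end{cases}
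$$
Let $\mathcal N_n$ be the class of the shape
$$w=n+1,\qquad\ell(k)=k,\qquad\mathrm{par}(z,k)=q_k(z).$$

**Theorem 15** *$\mathcal N_n$ is $(n,n+1)$-exact. If $A$ is not of PA degree, then $\mathcal N_n\notin\mathbf{Ex}^*_{n-1}[A]$.*

PROOF. Exactness is (C). Suppose an $A$-machine $\mathbf{Ex}^*$-identifies $\mathcal N_n$.

The right place for a new branch may differ between members of $I_z$. We follow the majority, retaining sets $I_z=E_0(z)\supseteq E_1(z)\supseteq\cdots$. For $1\le k\le n$, use the following partial $A$-recursive procedure.

> **begin** {Definition of $F_k(z)$, $B_k(z)$, $E_k(z)$}
>
> 1. Compute $E_{k-1}(z)$ and $s_{k-1}(z)$. Put $u_0=q_{k-1}(z)$ and $u_1=k-1$.
> 2. For $d\in\{0,1\}$, let $X_d(t)$ consist of those $e\in E_{k-1}(z)$ that are found spoiled within $t$ steps or satisfy $\mathrm{con}(g_{e,u_d}[t])\ge k$.
> 3. Search for a $t$ with $X_0(t)\cup X_1(t)=E_{k-1}(z)$.
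> 4. Take the least $d$ with $\mathrm{card}(X_d(t))\ge\mathrm{card}(E_{k-1}(z))/2$.
> 5. Put $F_k(z)=t$, $B_k(z)=d$ and $E_k(z)=X_d(t)$.
>
> **end** {Definition of $F_k(z)$, $B_k(z)$, $E_k(z)$}

*Claim.* Let $0\le k\le n$. If $z$ is $k$-true and $e\in E_k(z)$ is unspoiled, then
$$\max\bigl(\mathrm{con}(g_{e,q_k(z)}),\ \mathrm{con}(g_{e,k})\bigr)\ge k+1.$$

For $k=0$, the machine must make a conjecture on $g_{e,0}$.

For $k\ge1$, let $d=B_k(z)$. Since $\mathrm{val}(x_k)=d$, we have $q_k(z)=u_d$. Since $e$ is an unspoiled member of $X_d(F_k(z))$ and $s_k(z)>F_k(z)$, it follows that
$$\mathrm{con}(g_{e,q_k(z)}[s_k(z)])\ge k.$$
The functions $g_{e,q_k(z)}$ and $g_{e,k}$ belong to $\mathcal N_n$, agree below $s_k(z)$, and differ from there on. Lemma 6 now proves the claim.

The claim for $k-1$ shows that Step 3 succeeds on every $(k-1)$-true $z$. By Lemma 12(b), some $z$ is $n$-true. For this $z$, Step 4 ensures $\mathrm{card}(E_n(z))\ge2^{z-n}$, so by (B) some $e\in E_n(z)$ is unspoiled. By the claim for $k=n$, the machine makes at least $n$ mind changes on a member of $\mathcal N_n$. ∎

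We can now assemble the main result.

PROOF OF THEOREM 4. The original learner shows that $n$ mind changes always suffice. The remaining upper bounds are Proposition 10(a), Theorem 11 and Proposition 10(b), respectively.

Let $n'$ be the value stated in the theorem. If $n'=0$, no lower bound is needed. Otherwise take $\mathcal N_{n'}$ in the first case, where $n'+1\le w$, and $\mathcal W_{n',2}$ in the second, where $2^{n'}\le w$. By Lemma 9 and Theorems 14 and 15, this class belongs to $\mathbf{SpNr}_w\mathbf{Ex}_n-\mathbf{Ex}^*_{n'-1}[A]$. ∎

In particular, each oracle threshold is characterized by a single class.

**Corollary 16**

- (a) *For $n\ge1$, $\mathcal W_{n,2}\in\mathbf{Ex}^*_{n-1}[A]$ if and only if $K\le_TA$.*
- (b) *For $n\ge2$, $\mathcal N_n\in\mathbf{Ex}^*_{n-1}[A]$ if and only if $A$ is of PA degree.*

PROOF. Part (a) follows from Theorem 14 and Proposition 10(b). Part (b) follows from Theorems 15 and 11, since $\lfloor\log_2(n+1)\rfloor\le n-1$ for $n\ge2$. ∎

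# 5 Probabilistic Learners and Teams

Trade-offs among mind changes, probability and team size have been studied without size constraints; see [7, 23]. We now determine when these resources overcome the separation of Theorem 2 for non-revolutionary learners.

A *probabilistic $A$-machine* also consults an infinite sequence $\rho$ of fair coin tosses, and halts on every segment for every $\rho$. Write $\mathbf M_\rho$ for the learner obtained by fixing $\rho$. A class belongs to $\mathbf{Prob}_p\mathbf{Ex}^a_m[A]$ if, for one such machine, each member of the class is $\mathbf{Ex}^a_m$-identified by $\mathbf M_\rho$ with probability at least $p$.

**Theorem 17** *Let $m<n$, $0<p\le1$ and $a\in N\cup\{*\}$. For every oracle $A$, the following are equivalent.*

- (a) *$\mathbf{NrEx}_n\subseteq\mathbf{Prob}_p\mathbf{Ex}^a_m[A]$.*
- (b) *$\mathbf{SpNrEx}_n\subseteq\mathbf{Prob}_p\mathbf{Ex}^a_m[A]$.*
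- (c) *$p\le(m+1)/(n+1)$ or $K\le_TA$.*

PROOF. Put $\delta=(m+1)/(n+1)$. Clearly (a) implies (b).

Assume (c). If $K\le_TA$, then (a) follows from Proposition 10(b). If $p\le\delta$, use the obvious simulation. Choose a uniformly random $(m+1)$-element subset of $\{1,\dots,n+1\}$ by rejection sampling, and output ? until the choice is complete. Then repeat only those conjectures of the given learner whose serial numbers lie in this subset. The final conjecture is retained with probability $\delta$.

Now assume that (c) fails, and choose $r\ge2$ with $p-1/r>\delta$. By Lemmas 9 and 13, $\mathcal W_{n,r}\in\mathbf{SpNrEx}_n$. Suppose that $\mathbf M$ witnesses $\mathcal W_{n,r}\in\mathbf{Prob}_p\mathbf{Ex}^*_m[A]$. By suppressing later mind changes, we may assume that every run makes at most $m+1$ conjectures.

Write $\mathrm{con}_\rho$ for the count belonging to $\mathbf M_\rho$. When $e\in I_z$ and $s_k(z)$ is defined, put
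$$\mathrm{av}_k(e,t)=r^{-k}\sum_{u<r^k}\mathbb E_\rho\,\mathrm{con}_\rho(g_{e,u}[t]).$$
This quantity is nondecreasing in $t$ and at most $m+1$. It can be $A$-recursively approximated from below, because each halting computation uses finitely many tosses.

To compute $F_k(z)$, first compute $s_{k-1}(z)$. Then search, by dovetailing, for a $t$ such that every $e\in I_z$ is spoiled or satisfies $\mathrm{av}_{k-1}(e,t)>k\delta$. Let $F_k(z)$ be the first $t$ found.

*Claim.* Let $0\le k\le n$. If $z$ is $k$-late and $e\in I_z$ is unspoiled, then $\lim_t\mathrm{av}_k(e,t)>(k+1)\delta$.

For $k=0$, the limit is at least $p$, since a successful run makes a conjecture.

Let $k\ge1$ and $s=s_k(z)$. By (D) and $s>F_k(z)$,
$$\mathrm{av}_k(e,s)=\mathrm{av}_{k-1}(e,s)>k\delta.$$
Fix $u<r^{k-1}$, and let $f_0,\dots,f_{r-1}$ be the functions given by (D). For each $\rho$, Lemma 6 shows that $\mathbf M_\rho$ identifies at most one of them without a new conjecture after $s$. Hence
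$$\sum_{d<r}\bigl(\mathrm{con}_\rho(f_d)-\mathrm{con}_\rho(f_d[s])\bigr)\ \ge\ \mathrm{card}\{d\mid\mathbf M_\rho\text{ identifies }f_d\}-1.$$
The right side has expectation at least $rp-1$. Sum over $u$ and divide by $r^k$. By monotone convergence,
$$\lim_t\mathrm{av}_k(e,t)\ \ge\ \mathrm{av}_k(e,s)+p-1/r\ >\ (k+1)\delta.$$
This proves the claim.

The claim for $k-1$ shows that $F_k$ is defined on every $(k-1)$-late $z$. Lemma 12(a) and (B) give an $n$-late $z$ and an unspoiled $e\in I_z$. Then $\lim_t\mathrm{av}_n(e,t)>(n+1)\delta=m+1$, which is impossible. So (b) fails. ∎

A *$k$-out-of-$l$ team* consists of $l$ learners. It identifies a class if each member of the class is identified by at least $k$ of them.

**Corollary 18** *Let $m<n$, $1\le k\le l$ and $a\in N\cup\{*\}$. Every class in $\mathbf{NrEx}_n$ is $\mathbf{Ex}^a_m$-identified by a $k$-out-of-$l$ team of $A$-machines if and only if*
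$$k(n+1)\le l(m+1)\quad\text{or}\quad K\le_TA.$$
*The same holds for $\mathbf{SpNrEx}_n$.*

PROOF. Necessity follows from Theorem 17 by selecting a uniformly random member of the team. If $K\le_TA$, sufficiency follows from Proposition 10(b).

If the inequality holds, list $1,\dots,n+1$ in order, each $k$ times, and deal the list cyclically to the $l$ learners. Each number goes to $k$ different learners, and each learner receives at most $m+1$ numbers. A learner repeats those conjectures of the original machine whose serial numbers it received. ∎

# 6 Severe Parsimony with Ordinal Mind Changes

Freivalds and Smith [10] introduced ordinal bounds on mind changes. A *counter* for a learner assigns an ordinal to each segment. It never increases as the segment is extended, and it strictly decreases at each mind change. Its initial value is its *bound*.

Let $o$ be a notation in Kleene's system $O$, and let $|o|$ be the ordinal it denotes. The criterion $\mathbf{Ex}_o$ requires a counter that is computed recursively in notations, starts at $o$, and descends in the ordering $<_O$. We use two standard facts [20]. For a notation $\lambda$, the set $\{\lambda'\mid\lambda'<_O\lambda\}$ is r.e. uniformly in $\lambda$, and it contains a notation for every ordinal below $|\lambda|$.

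The non-revolutionary separation cannot be continued beyond $\omega$. Indeed, the learner of Proposition 10(a) knows a finite bound on its mind changes as soon as it has its pool. Severe parsimony behaves quite differently.

The lower bound below is the usual argument from accumulation points; see [18], and [4, Theorem 32] for the first level. The task is to obtain accumulation of every constructive order while no conjecture exceeds the minimal program.

**Theorem 19** *For every notation $o$, there are a Kolmogorov numbering $\psi$ and a class $\mathcal C$ with the following properties.*

- (a) *Some machine $\mathbf{Ex}_o$-identifies $\mathcal C$ in the system $\psi$, and on each $f\in\mathcal C$ its conjectures never decrease and converge to $\mathrm{MinProg}_\psi(f)$. In particular, $\mathcal C\in\mathbf{SpEx}_o$.*
- (b) *No learner $\mathbf{Ex}^*$-identifies $\mathcal C$ with a counter of bound less than $|o|$, even if both the learner and the counter may be noncomputable.*

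PROOF. Use the blocks of Section 2.3 with $w=1$ and $c=2$. We define a decidable set of *nodes*, labeled by notations.

The number $1$ is a node with label $o$. For $z=\langle e',\lambda,t\rangle\ge1$, the members of $I_z$ are nodes exactly when $e'<2^z$, the number $e'$ is a node, and $\lambda$ is enumerated below the label of $e'$ within $t$ steps. They are then *children* of $e'$ and have label $\lambda$.

Put $\psi_{b(e)}=g_e$, where $g_e$ is nowhere defined unless $e$ is a node. Let $g_1$ be constantly $b(1)$. For a child $e$ of $e'$, let
$$
g_e(y)=\begin{cases}g_{e'}(y),&\text{if }y<e;\\ b(e),&\text{otherwise.}\end{cases}
$$
Call a node $e$ *minimal* if $\mathrm{MinProg}_\psi(g_e)=b(e)$, and let $\mathcal C=\{g_e\mid e\text{ is a minimal node}\}$.

Different nodes give functions with different eventual values. So a node fails to be minimal only if a preceding copy computes its function, and each copy accounts for at most one node. By (1), every $I_z$ that consists of nodes contains a minimal node. In particular, $1$ is minimal. Letting $t$ grow, we also obtain the following property.

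- (E) If a node has label $\lambda$ and $\lambda'<_O\lambda$, then it has arbitrarily large minimal children with label $\lambda'$.

For (a), the learner keeps a current node $e$, initially $1$. It conjectures $b(e)$ and uses the label of $e$ as its counter. When it reads a value $b(e'')$ for a child $e''$ of the current node, it moves to $e''$.

On a function $g_e\in\mathcal C$, this learner follows the path from $1$ to $e$. Its conjectures increase to $b(e)$, and its counter descends at each move. Translating as in the proof of Lemma 9(a) gives severe parsimony in the system $\varphi$.

For (b), suppose a learner with counter $\gamma$ $\mathbf{Ex}^*$-identifies $\mathcal C$. We prove the following by induction on $|\lambda|$: if $e$ is a minimal node with label $\lambda$, and the learner has converged on $g_e$ by the segment $g_e[t]$, then $\gamma(g_e[t])\ge|\lambda|$.

Let $\lambda'<_O\lambda$. By (E), choose a minimal child $e''>t$ of $e$ with label $\lambda'$. The function $g_{e''}$ extends $g_e[t]$ and differs from $g_e$ almost everywhere. So the learner must change its mind on $g_{e''}$ after $t$, before converging by some segment $g_{e''}[t'']$. The induction hypothesis gives
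$$\gamma(g_e[t])>\gamma(g_{e''}[t''])\ge|\lambda'|.$$
As $\lambda'$ was arbitrary, $\gamma(g_e[t])\ge|\lambda|$. Taking $e=1$ shows that the bound of $\gamma$ is at least $|o|$. ∎

**Corollary 20** *For every notation $o$, one class in $\mathbf{SpEx}_o$ lies outside $\mathbf{Ex}^*_{o'}[A]$ for all notations $o'$ with $|o'|<|o|$ and all oracles $A$.*

# 7 Future Work

The first and third lines of Theorem 4 remain true if $*$ is replaced by any fixed number of anomalies, because Proposition 10 produces exact programs. The learner of Theorem 11, however, makes a number of errors that depends on when conflicts are discovered. For a fixed number of anomalies and an oracle of PA degree that does not compute $K$, our results place the least $m$ between $\min(n,\lfloor\log_2w\rfloor)$ and $\min(n,w-1)$. We have not determined it when these bounds differ.

It would also be interesting to find the best success probability at each fixed width. The proof of Theorem 17 shows that, for $K\not\le_TA$ and width $r^n$, it exceeds $(m+1)/(n+1)$ by at most $1/r$.
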